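\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Sample}{\textnormal{\textsc{Sample}}}
\newcommand{\Extract}{\textnormal{\textsc{Extract}}}
\newcommand{\Trim}{\textnormal{\textsc{Trim}}}
\newcommand{\sym}{\mathbin{\triangle}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{History-Independent $k$-Median with Worst-Case Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether low worst-case recourse in fully dynamic metric
$k$-median requires memory of the update sequence. We give a
polynomial-time algorithm whose output, a set of at most $k$ client
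locations, is a function of the current weighted instance and a
random seed. For \emph{every} seed, inserting, deleting, or
reweighting one location changes $O(\log(k/\delta))$ centers. For
every instance, the output is a constant-factor approximation with
probability at least $1-\delta$. The recourse does not depend on the
number of clients, their weights, or the aspect ratio. With
$(1+\varepsilon)k$ centers, it drops to $O(\log(2/\varepsilon))$, and
the failure probability is exponentially small in $\varepsilon k$.
Some failure probability is unavoidable: without it, a
history-independent constant approximation needs recourse $\Omega(k)$.
\end{abstract}

\part{Overview and Main Results}

\section{Introduction}

Metric $k$-median asks for $k$ centers minimizing the total distance
from the clients to their nearest centers. When clients arrive and
depart, we also want each update to add or remove few centers. The
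number of such changes is the recourse of the update.

Fan~\cite{Fan26} recently obtained a constant approximation with
recourse $O((1+\log\Delta)^3)$, where $\Delta$ is the aspect ratio.
This bound holds for each update and each outcome of the random
choices; chance affects only the approximation. The algorithm relies
heavily on its past. It serves clients from an old checkpoint, and it
bounds cascades of repairs using the times at which centers were reset
and certificates were created. An example in that paper shows that its
repair rule breaks down without the reset history.

Does every algorithm with a worst-case guarantee need such a history?
An algorithm without one must assign a center set to every instance in
advance, so that neighboring instances always receive nearly equal
sets. It cannot postpone a change or spread it over later updates. In
return, undoing an update restores the old centers exactly, a deleted
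client leaves no trace in the output, and replicas that receive
updates in different orders agree once their inputs agree.

An expected recourse bound would not answer the question. It allows a
rare update to replace every center, and over $T$ updates Markov's
inequality gives only a bound proportional to $T$. We construct an
algorithm for which no such update exists, whatever the seed.

\subsection{Model and Main Results}

Let $(X,d)$ be a metric space with a fixed total order for breaking
ties. As in~\cite{Fan26}, an instance $P$ is a weight function
$w:X\to\mathbb R_{\ge0}$ with finite support, and a \emph{record edit}
changes one weight arbitrarily, possibly from or to zero. Put
$n=|\supp(P)|$ and
\[
 \Phi(S)=\Phi_P(S)=\sum_{x\in\supp(P)}w(x)\,d(x,S),\qquad
 F_k(P)=\inf_{S\subseteq X,\ |S|\le k}\Phi_P(S).
\]
A \emph{rule} maps a seed $\omega$ and an instance $P$ to a set
$S_\omega(P)\subseteq\supp(P)$. It has \emph{recourse} $R$ if
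\[
 |S_\omega(P)\sym S_\omega(Q)|\le R
 \quad\text{for every seed $\omega$ and all $P,Q$ one record edit apart.}
\]
Our seeds consist of independent uniform numbers from $(0,1)$,
finitely many per location. Only the numbers and distances of occupied
locations are read. Running times refer to rational inputs, with
unit-cost arithmetic on the random numbers.

\begin{theorem}[History-independent $k$-median]\label{thm:main}
For every $k\ge1$ and $\delta\in(0,1/2]$, there is a polynomial-time
rule with at most $k$ centers and recourse $O(\log(k/\delta))$ such
that, for every instance $P$,
\[
 \Pr_\omega\bigl[\Phi_P(S_\omega(P))\le\alpha F_k(P)\bigr]\ge1-\delta.
\]
Here $\alpha$ and the hidden constant are absolute.
\end{theorem}

Publishing $S_\omega(P)$ after each of $T$ updates chosen
independently of the seed gives recourse $O(\log(kT/\delta))$, with
all answers approximate with probability $1-\delta$. The same union
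bound gives a \emph{deterministic} rule with recourse $O(\log(2kM))$
that is approximate on any prescribed family of $M$ instances.
Theorem~\ref{thm:main} follows from a version with extra centers.

\begin{theorem}[Extra centers]\label{thm:slack}
There is an absolute constant $C$ such that, for all integers
$1\le s\le k$, some polynomial-time rule has at most $k+3s$ centers,
has recourse $O(\log(2k/s))$, and on each instance $P$ costs at most
$CF_k(P)$ with probability at least $1-Ce^{-s/C}$.
\end{theorem}

For $s=\Theta(k)$ the recourse is constant for every seed. The last
result shows that the failure probability in Theorem~\ref{thm:main}
cannot be removed.

\begin{theorem}[Error-free rules]\label{thm:lower}
For every integer $q\ge2$ there is a metric space of aspect ratio $q$
with the following property. For every $k$ there is a finite family of
unit-weight instances such that every deterministic rule with at most
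$k$ centers and recourse $k/(2q)$ has approximation ratio at least
$q/2$ on some member of the family.
\end{theorem}

A sufficiently long update sequence visits the whole family and
therefore defeats every seed. On the same space, with $q$ fixed, the
algorithm of~\cite{Fan26} has constant recourse for every horizon. So
history is necessary for recourse that is small independently of $T$,
and unnecessary once a term $\log(kT)$ is allowed against an oblivious
adversary. We do not match the update time of~\cite{Fan26} or its
approximation guarantee against an adaptive adversary.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
Reference & Centers & Recourse & Bound holds & History-independent\\
\midrule
\cite{BCF25} & $k$ & $O(\log^2\Delta)$ & Amortized & No\\
\cite{Fan26} & $k$ & $O((1+\log\Delta)^3)$ & Always & No\\
Theorem~\ref{thm:main} & $k$ & $O(\log(k/\delta))$ & Always & Yes\\
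Theorem~\ref{thm:slack} & $(1+\varepsilon)k$ & $O(\log(2/\varepsilon))$
 & Always & Yes\\
\bottomrule
\end{tabular}
\caption{Constant approximations for fully dynamic metric $k$-median.
The first two rows have update time $\widetilde O(k)$, and the last
two have polynomial update time.}
\end{table}

\subsection{Main Technical Ingredients}

\paragraph{Bounded blocking.}
A sampled point is usually discarded because an earlier sample lies
nearby. One insertion can then discard many centers. We let each
sample discard at most two others and choose the survivors by a
minimum-cost flow. An insertion changes at most six survivors. With a
suitable meaning of ``nearby'', every sample that should survive does,
and the capacity constraint creates few additional survivors.

\paragraph{Weighing clusters exactly.}
Sampling misses a small fraction of the well-separated clusters. This
can be too expensive when there are few extra centers. We surround
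most such clusters by disjoint balls and sample again, using the exact
weight of each ball. An edit lies in at most one ball, and a greedy
matching keeps the family of balls stable.

\paragraph{Migration without a clock.}
The sampling depends on a facility price, which one edit can change by
an arbitrary factor. We use a linear program whose value at any fixed
price changes by at most one per edit. These values determine how far
the output has moved from the solution for one price to the solution
for the next. They replace the age of a checkpoint.

\paragraph{Organization.}
Section~\ref{sec:overview} outlines five steps, and Part~II carries
them out in the same order. Part~III proves Theorem~\ref{thm:lower}.

\subsection{Relation to Earlier Work}

The low-recourse $k$-median algorithms
of~\cite{FLNS21,BCGLP24,BCF25,Fan26} repair a previous solution, as do
the $k$-center algorithms with constant worst-case
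recourse~\cite{LHGJR24,FS25}. We borrow the principle that all but a
few clusters are well separated when few centers can be
removed~\cite{FLNS21,BCF25}. Our parameter $b$ plays the role of the
Lipschitz stability window in~\cite{Fan26}, and our trimming operation
is built on the distinct projection of~\cite{BCGLP24}.

Our rules are history independent, in the strong sense of~\cite{NT01},
at the level of their output. Recourse under this constraint has been
studied for maximal independent sets~\cite{CHK16} and load
balancing~\cite{BKSS26}, in expectation, and for worker--task
assignment~\cite{BKPTW22}, in the worst case. Yoshida and
Ito~\cite{YI22} bound the average sensitivity of Euclidean clustering
under a random deletion. Theorem~\ref{thm:lower} adapts the Ramsey
argument of Yoshida and Zhou~\cite{YZ21} for matchings.

Several tools are classical. Our sampling times are those of priority
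sampling~\cite{DLT07}. The blocking relation comes from the
Johnson--Mehl growth model~\cite{JM39}, which is closely related to
the random-shift clustering of~\cite{MPX13}. Covering a partial order
by a bipartite matching is Fulkerson's proof of Dilworth's
theorem~\cite{Ful56}. The program in Step~3 is a weighted relative of
the $k$-means relaxation studied in~\cite{ABC15}.

\section{Algorithm Overview}\label{sec:overview}

Give each client $x$ a random time of order $1/w(x)$. From that time
on, grow a ball around $x$ at speed $\eta$, which acts as a facility
price. The natural centers are the clients not reached by another ball
before their own time.

This set can change drastically after one edit. \emph{Step~1} encloses
it in a set of roots that changes little for every choice of times.
\emph{Step~2} shows that random times give at most
$|O|+O(\Phi(O)/\eta)$ roots, up to a tail term, for any comparison
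solution $O$. The coefficient one on $|O|$ is what allows us to
approach the exact budget.

\emph{Step~3} locates the relevant price $\lambda$ and a number $B$ of
clusters that we can afford to serve at cost $O(\lambda)$ each. At
price $\lambda$, however, many more than $B$ clusters may receive only
late times. \emph{Step~4} therefore starts at the lower price
$\lambda/\log(2k/s)$, up to a constant, and raises it in rounds. Each
round weighs the clusters found by the previous one.

This yields a good solution for each dyadic price close to $\lambda$,
but the solutions for different prices may be disjoint. \emph{Step~5}
does not publish them. It starts from one slightly oversized root set
and uses them only to decide which roots to discard.

\part{The Five-Step Construction}

We use one tail bound throughout. If the variables $X_i$ are
independent and $\Ex e^{X_i}\le e^{m_i}$, then Markov's inequality
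gives
\begin{equation}\label{eq:tail}
 \Pr\Bigl[\sum_iX_i>\sum_im_i+L\Bigr]\le e^{-L}.
\end{equation}
For $X_i\in[0,1]$ we may take $m_i=2\Ex X_i$.

\section{Step 1: Timed Draws and Root Sets}

This step is deterministic. A \emph{draw} $u$ consists of a name from
a fixed ordered set, a location $x_u\in X$, and a time $t_u>0$. A
\emph{sample} $Y$ is a finite set of draws with distinct names. When a
set of draws is used as a center set, we mean its set of locations.

The price of attaching $u$ to $v$ is
\[
 c(u,v)=\frac{d(x_u,x_v)}{t_u-t_v}\ \text{ if }t_v<t_u,
 \qquad c(u,v)=\infty\ \text{ otherwise}.
\]
A draw $u$ is \emph{exposed} at price $\eta>0$ if $c(u,v)>\eta$ for
all $v\in Y$. Let $E_\eta=E_\eta(Y)$ be the set of exposed draws, and
for nonempty $Y$ put
\[
 \varphi_\eta(y)=\min_{u\in Y}\bigl(\eta t_u+d(y,x_u)\bigr).
\]
If $c(u,v)\le\eta$, then $v$ is earlier than $u$ and does at least as
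well in this minimum. Hence an earliest minimizer is exposed. In
particular, for $\gamma\ge1$,
\begin{equation}\label{eq:cover}
 d(y,E_{\gamma\eta})\le\varphi_{\gamma\eta}(y)\le\gamma\varphi_\eta(y).
\end{equation}

For $0\le m\le|Y|$, an \emph{$m$-assignment} declares $m$ draws to be
roots and gives every other draw a parent in $Y$, using each parent at
most twice. Pairs of infinite price, including $(u,u)$, are allowed,
so an assignment always exists. Sort the ordered pairs by price and
then by names, and give the $i$th pair weight $2^i$. The
$m$-assignment of minimum weight is unique and depends only on the
relative order of the pairs. Let $\Top_m(Y)$ be its set of roots, and
let $\Top_m(Y)=Y$ for $m>|Y|$. Finally, let $D_\eta=D_\eta(Y)$ be the
least $m$ for which some $m$-assignment uses only prices at most
$\eta$.

\begin{lemma}[Stable root sets]\label{lem:roots}
For all samples $Y,Y'$, the following hold.
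\begin{enumerate}[label=(\roman*)]
\item $\Top_m(Y)\subseteq\Top_{m+1}(Y)$.
\item $|E_\eta\setminus\Top_m(Y)|\le\max\{0,D_\eta-m\}$.
\item $|D_\eta(Y)-D_\eta(Y')|\le2|Y\sym Y'|$ and
 $|\Top_m(Y)\sym\Top_{m'}(Y')|\le6|Y\sym Y'|+|m-m'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assignments are integral flows in the following network. Each draw $u$
has a vertex $u^-$ with supply one and a vertex $u^+$. A sink
$\mathsf r$ absorbs $m$ units, and a sink $\mathsf s$ absorbs the
rest. There are unit-capacity arcs $u^-\to v^+$ carrying the pair
weights, free unit-capacity arcs $u^-\to\mathsf r$, and free arcs
$v^+\to\mathsf s$ of capacity two.

The difference $f'-f$ of two integral flows decomposes into simple
unit paths and cycles that traverse each arc in the direction of the
difference. Any of these cycles can be added to $f$ or subtracted from
$f'$. The free arcs form a forest and the other weights are distinct
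powers of two, so the cycle has nonzero signed weight. If both flows
are optimal in their networks, no such cycle can lie in both networks.

(i) Assume $m<|Y|$. The difference between the optimal flows for $m+1$
and $m$ is then a single simple path from $\mathsf s$ to $\mathsf r$.
It adds one root and removes none.

(ii) Some $D_\eta$-assignment uses only prices at most $\eta$. By the
choice of weights, so does the optimal one. Every exposed draw is
therefore in $\Top_{D_\eta}(Y)$, and (i) gives the claim.

(iii) By (i), and by performing deletions before insertions, it
suffices to treat $Y'=Y\cup\{u\}$ and $m'=m$. We can insert $u$ as a
root, or delete $u$ and make its at most two children roots. This
proves the bound on $D_\eta$.

The bound on $\Top_m$ is immediate for $m>|Y|$. Otherwise the
difference of the optimal flows consists of one path from $u^-$ to
$\mathsf s$ and some cycles. No cycle visits $u^-$, because the
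difference only leaves that vertex. So every cycle visits $u^+$, which
it must leave along $u^+\to\mathsf s$. There are thus at most two
cycles. Each of the at most three pieces visits $\mathsf r$ at most
once and so changes at most two roots.
\end{proof}

\section{Step 2: Sampling and the Number of Roots}

We now choose the times. A \emph{stratification} $\mathcal B$ of $P$
is a family of disjoint nonempty subsets of $\supp(P)$, called
\emph{strata}, named by distinct locations of $\supp(P)$. It need not
cover the support. For each location $x$ and round $i$, the seed
contains uniform numbers $U_{x,i},U'_{x,i},U''_{x,i}$. The sample
$\Sample_i(P,\mathcal B)$ contains the following draws.
\begin{itemize}
\item For each $x\in\supp(P)$, a \emph{singleton draw} named $(x,0)$,
 with location $x$ and time $U_{x,i}/w(x)$.
\item For each stratum $A$ with name $x$, a draw named $(x,1)$ with
 time $U'_{x,i}/w(A)$. Its location is chosen from $A$ in proportion
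 to weight, by inverting the cumulative weights at $U''_{x,i}$.
\end{itemize}
For fixed $\mathcal B$, the draws are independent. The time of a draw
$u$ is uniform on $(0,1/\mu_u)$, where $\mu_u$ is $w(x)$ or $w(A)$,
and is independent of its location. Since the strata are disjoint,
\begin{equation}\label{eq:intensity}
 \sum_u\mu_u\Pr[x_u=x]\le2w(x)\qquad(x\in X).
\end{equation}

\begin{lemma}[Root count]\label{lem:count}
Fix $P$, $\mathcal B$, a finite nonempty set $O\subseteq X$, and
$\eta,L>0$. With probability at least $1-2e^{-L}$,
\[
 D_\eta(\Sample_i(P,\mathcal B))\le|O|+200\bigl(\Phi(O)/\eta+L\bigr).
\]
\end{lemma}
\begin{proof}
Put $h_u=d(x_u,O)/\eta$ and $\epsilon_u=\min\{1,2\mu_uh_u\}$. By
\eqref{eq:intensity} and \eqref{eq:tail},
$\sum_u\epsilon_u\le8\Phi(O)/\eta+L$ except with probability $e^{-L}$.
Condition on locations satisfying this bound, and group the draws by
their nearest center in $O$. The groups are now independent. Fix a
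nonempty group, and let $\epsilon$ be its sum of the values
$\epsilon_u$.

\emph{An assignment within the group.} Give $u$ the interval
$[t_u-h_u,t_u+h_u]$, with left endpoint $l_u$. If the interval of $v$
ends before $l_u$, the triangle inequality gives $c(u,v)\le\eta$.
Process the draws by increasing left endpoint; ties have probability
zero. Attach $u$ to such a draw $v$ with fewer than two children, if
there is one, and otherwise make $u$ a root. Let $J$ be the number of
roots.

Define $\xi_v(\tau)$ to be $1$ if the interval of $v$ contains $\tau$,
$-1$ if it ends before $\tau$, and $0$ otherwise. Let $u$ be the last
root. Suppose $p$ other intervals contain $l_u$ and $p'$ end before
it. Then $p+p'$ draws precede $u$, and exactly $2p'$ of them have
parents. Hence $J-1=p-p'=\sum_{v\ne u}\xi_v(l_u)$. If $J>1$, some term
equals one. Therefore
\begin{equation}\label{eq:moment}
 2^{J-1}\le1+2\sum_u\sum_{v\ne u}\one[\xi_v(l_u)=1]
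              \prod_{v'\ne u,v}2^{\xi_{v'}(l_u)}.
\end{equation}

\emph{The exponential moment.} Let $H_v(\tau)=\Pr[l_v\le\tau]$ and
$H=\sum_vH_v$. For fixed $\tau$, the probability $p_v$ that
$\xi_v(\tau)=1$ is at most $\epsilon_v$, and
\[
 \Ex\,2^{\xi_v(\tau)}=1+p_v-\tfrac12\bigl(H_v(\tau)-p_v\bigr)
 \le\exp\bigl(\tfrac32\epsilon_v-\tfrac12H_v(\tau)\bigr).
\]
Condition on $l_u$ in each term of \eqref{eq:moment}, and use
$H_u+H_v\le2$. This gives
\[
 \Ex\,2^{J-1}\le1+2e\,\epsilon\,e^{3\epsilon/2}\sum_u\Ex\,e^{-H(l_u)/2}.
\]
Since $H$ is continuous, the last sum is $\int e^{-H/2}\,dH\le2$.
Thus $\Ex\,2^{J-1}\le(1+11\epsilon)e^{3\epsilon/2}\le e^{13\epsilon}$.

Apply \eqref{eq:tail} to $(J-1)\ln2$ over all groups. Except with
probability $e^{-L}$, the values $J-1$ sum to at most
$(104\Phi(O)/\eta+14L)/\ln2$. There are at most $|O|$ groups.
\end{proof}

\section{Step 3: Stable Prices and Windows}

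The price must be chosen from the instance through quantities that
change slowly. The standard $k$-median program on $\supp(P)$ is
unsuitable, since one new client can also be a new facility that helps
many others. We add a balance constraint. For $\lambda>0$, let
$N(\lambda)=N_P(\lambda)$ be the value of
\[
 \min\ \sum_yz_y+\frac1\lambda\sum_{x,y}f_{xy}d(x,y)
 \quad\text{subject to}\quad
 \sum_yf_{xy}=\sum_yf_{yx}=w(x),\quad 0\le f_{xy}\le w(x)z_y,
\]
where $x,y$ range over $\supp(P)$. We call $\sum z_y$ the \emph{size}
of a solution and $\sum f_{xy}d(x,y)$ its \emph{cost}.

\begin{lemma}[The balanced program]\label{lem:lp}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item One record edit changes $N(\lambda)$ by at most one.
\item $N(\lambda)\le|S|+2\Phi(S)/\lambda$ for every finite nonempty
 $S\subseteq X$.
\item If $P$ is nonempty and a solution has size $\zeta$ and cost $c$,
 some $O\subseteq\supp(P)$ has $|O|\le\zeta+1$ and $\Phi(O)\le3c$.
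\item $N$ is continuous, nonincreasing in $\lambda$, concave in
 $1/\lambda$, and at most $n$. It equals $n$ when
 $\lambda\le w_{\min}d_{\min}$, the product of the least positive
 weight and distance in $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $P^-$ be $P$ with the edited location $h$ removed. Both
instances have the same $P^-$, so it suffices to show
$N_{P^-}\le N_P\le N_{P^-}+1$ when $w(h)>0$. For the upper bound, add
$f_{hh}=w(h)$ and $z_h=1$. For the lower bound, take a solution for
$P$ and put $M=\sum_{x\ne h}f_{xh}=\sum_{y\ne h}f_{hy}$. If $M=0$,
simply drop $h$. Otherwise set, for $x,y\ne h$,
\[
 f'_{xy}=f_{xy}+f_{xh}f_{hy}/M,\qquad z'_y=z_y+z_hf_{hy}/M.
\]
The row and column sums are correct, and $f_{xh}\le w(x)z_h$ gives
$f'_{xy}\le w(x)z'_y$. The size is unchanged. The cost does not
increase, because $d(x,y)\le d(x,h)+d(h,y)$.

(ii) Within each nonempty Voronoi cell of $S$, of weight $W$, set
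$f_{xy}=w(x)w(y)/W$ and $z_y=w(y)/W$. The cell contributes size one.
Routing through its center bounds its cost by twice its contribution
to $\Phi(S)$.

(iii) The assignment fractions $f_{xy}/w(x)$ and openings $z_y$ are
feasible for the standard $k$-median relaxation with budget
$\lceil\zeta\rceil$. That relaxation has integrality gap at most
three in every metric~\cite{ARS03}. The bound extends to weighted
clients by replication and continuity.

(iv) The function $N$ is a minimum of nondecreasing affine functions
of $1/\lambda$, and (ii) gives $N\le n$. Each $x$ sends at least
$w(x)(1-z_x)$ to other locations. It therefore contributes at least
one to the objective when $\lambda\le w_{\min}d_{\min}$.
\end{proof}

From now on, fix $1\le s\le k$ and put $\kappa=k+s$ and $K=k+3s$. The
\emph{activity} of a level $j\in\mathbb Z$ is
\[
 a_j=\max\bigl\{0,\ \min\{N(2^{j-1})-\kappa,\ \kappa-N(2^{j+2})\}\bigr\}.
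\]
One edit changes $a_j$ by at most one. Level $j$ is \emph{active} if
$a_j>0$. If $n\le\kappa$, no level is active. If $n>\kappa$, parts
(ii) and (iv) provide a price $\lambda$ with $N(\lambda)=\kappa$. Fix
one for the analysis, and put
\[
 b=N(\lambda/2)-\kappa\ge0,\qquad B=b+s.
\]

\begin{lemma}[The window]\label{lem:window}
Suppose $n>\kappa$.
\begin{enumerate}[label=(\roman*)]
\item Every active level has $\lambda/4<2^j<2\lambda$, so at most
 three levels are active. Moreover, $\sum_ja_j\ge b/2$.
\item $\lambda B\le4F_k(P)$.
\item Some $O\subseteq\supp(P)$ has $|O|\le\kappa+b+1$ and
 $\Phi(O)\le3\lambda b$.
\item For some $b'\ge0$, some $O'\subseteq\supp(P)$ has
 $|O'|\le\kappa-b'+1$ and $\Phi(O')\le3\lambda b'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The range of active levels follows from monotonicity. Concavity gives
$\kappa-N(2\lambda)\ge b/2$, so the level with
$2^j\le\lambda<2^{j+1}$ has $a_j\ge b/2$. Part (ii) follows from
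$k+B=N(\lambda/2)\le k+4F_k(P)/\lambda$.

An optimal solution at price $\lambda/2$ has
$\zeta+2c/\lambda=\kappa+b$ and $\zeta+c/\lambda\ge\kappa$. Hence
$c\le\lambda b$ and $\zeta\le\kappa+b$, and rounding it gives (iii).
For (iv), round an optimal solution at price $\lambda$, and let $b'$
be its cost divided by $\lambda$.
\end{proof}

It now suffices to achieve cost $O(\lambda B)$.

\section{Step 4: Weighing Clusters by Disjoint Balls}

\subsection{The Procedure and Its Recourse}

The procedure $\Extract(P,Y,\eta)$ turns a sample into a
stratification. Let $R=\Top_{D_\eta(Y)}(Y)$. Two distinct draws
$u,v\in R$ \emph{conflict} if $d(x_u,x_v)\le\eta(t_u+t_v)$. Scan the
conflicting pairs in the order of their names, and match a pair
whenever both draws are still unmatched. For each draw $u$ left
unmatched, output the stratum
\[
 \{x\in\supp(P):d(x,x_u)\le\eta t_u\},\quad\text{named }x_u.
\]
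Unmatched draws do not conflict, so these balls are disjoint in $X$.

Let $\Gamma\ge10$ be an absolute constant, fixed after
Lemma~\ref{lem:round}. Let $r\ge0$ be the least integer such that
$G=\Gamma^{r+1}\ge\ln(3k/s)$. Then $G=O(\log(2k/s))$. For each level
$j$ and $0\le i\le r$, put
\[
 g_i=G/\Gamma^i,\qquad \eta_{j,i}=2^j/(256g_i).
\]
Starting from $Y_{j,0}=Y_0=\Sample_0(P,\varnothing)$, define
\[
 Y_{j,i+1}=\Sample_{i+1}\bigl(P,\Extract(P,Y_{j,i},\eta_{j,i})\bigr)
 \qquad(0\le i<r).
\]
The \emph{guide} $S_j$ is the set of locations of $\Top_K(Y_{j,r})$.

\begin{lemma}[Stable guides]\label{lem:guide-recourse}
For every seed and level $j$, one record edit changes $S_j$ by at most
$12G$ locations.
\end{lemma}
\begin{proof}
We use a standard property of greedy matching: deleting one vertex
changes the unmatched set by one vertex. Indeed, scan the pairs in
both graphs simultaneously. The unmatched sets initially differ in one
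vertex $v$. A pair taken in only one run must contain $v$, and its
other endpoint then becomes the only difference.

Suppose the two versions of $Y_{j,i}$ differ in at most $h\ge2$ draws.
By Lemma~\ref{lem:roots}, the two sets $R$ differ in at most $8h$
draws, and so do their unmatched sets. A draw unmatched in both runs
defines the same weighted stratum, unless its ball contains the edited
location. At most one of these balls does. Counting also the edited
singleton, the next samples differ in at most $8h+2+2\le10h$ draws.
The two versions of $Y_0$ differ in at most two draws. Hence those of
$Y_{j,r}$ differ in at most $2\cdot10^r\le2G$, and
Lemma~\ref{lem:roots} finishes the proof.
\end{proof}

\subsection{Isolated Clusters}

For the rest of this step, assume $n>\kappa$ and fix $O$ from
Lemma~\ref{lem:window}. For $o\in O$, let $C_o\subseteq\supp(P)$ be
its Voronoi cell, $W_o>0$ the weight of the cell, and $\Phi_o$ its
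connection cost. The \emph{core} of $o$ consists of the locations of
$C_o$ within distance $\rho_o=2\Phi_o/W_o$ of $o$. By Markov's
inequality, it has weight at least $W_o/2$.

Put $\theta=\lambda/8$. Call $o$ \emph{isolated} if
\[
 \Phi_o\le\theta/8\qquad\text{and}\qquad
 d(o,O\setminus\{o\})>2\theta/W_o.
\]
In that case, every client within distance $\theta/W_o$ of $o$ lies in
$C_o$.

\begin{lemma}[Few exceptions]\label{lem:isolated}
At most $234B$ centers of $O$ are not isolated.
\end{lemma}
\begin{proof}
At most $8\Phi(O)/\theta\le192b$ centers violate the first condition.
Let each violator of the second point to its nearest other center. A
graph of out-degree at most one is $3$-colorable, so there is a set
$O^-$ containing at least a third of these violators, none pointing to
another. Closing them costs at most $2\theta=\lambda/4$ each. By
Lemma~\ref{lem:lp}(ii),
\[
 \kappa\le|O|-|O^-|+6b+|O^-|/2\le\kappa+7b+1-|O^-|/2.
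\]
So there are at most $3(14b+2)\le42B$ such violators.
\end{proof}

A stratification \emph{$\beta$-captures} $o$ if one of its strata
contains the core of $o$ and lies within distance $\beta/W_o$ of $o$.
The draw of that stratum has time at most $2/W_o$ for every seed. Thus
a captured cluster cannot be missed through bad luck.

\subsection{One Round}

\begin{lemma}[Capture and cost]\label{lem:round}
There is an absolute constant $C_1$ with the following property. Let
$g\ge1$,
\[
 \frac{\theta}{128g}\le\eta\le\frac{\theta}{16g},\qquad
 \frac\theta2\le\beta\le\theta-2\eta.
\]
Let $\mathcal B$ be a fixed stratification that $\beta$-captures all
but at most $e^gB$ isolated centers, and let
$Y=\Sample_i(P,\mathcal B)$.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-4e^{-gB}$, we have
 $D_\eta\le|O|+C_1gB$, and $\Extract(P,Y,\eta)$
 $(\beta+2\eta)$-captures all but at most $C_1gB$ isolated centers.
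\item With probability at least $1-3e^{-B}$, every $\gamma\ge1$ and
 every $Z$ with $E_{\gamma\eta}\subseteq Z\subseteq Y$ satisfy
 \[
  \Phi(Z)\le C_1\gamma\lambda\bigl(B+|E_\eta\setminus Z|\bigr).
 \]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\varphi_o=\varphi_\eta(o)$, and let $u_o\in E_\eta$ attain this
minimum. Let $T_o$ be the earliest time of a singleton draw in the
core of $o$, and put $V_o=W_oT_o$. The variables $V_o$ are
independent, and
\begin{equation}\label{eq:first}
 \Pr[V_o>y]\le e^{-y/2},\qquad W_o\varphi_o\le2\Phi_o+\eta V_o.
\end{equation}
The first bound holds because the singleton at $x$ is later than
$\tau$ with probability at most $e^{-w(x)\tau}$.

\emph{Settled centers.} Call $o$ \emph{settled} if it is isolated and
either is $\beta$-captured by $\mathcal B$ or has $V_o\le4g$. The
stratum's draw in the first case, and \eqref{eq:first} in the second,
give
\begin{equation}\label{eq:settled}
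 W_o\varphi_o\le\beta+2\eta\le\theta.
\end{equation}
So $u_o$ is located in $C_o$, and distinct settled centers have
distinct draws $u_o$.

Let $X_o=(1+V_o)/4$ if $o$ is unsettled, and $X_o=0$ otherwise.
Compare $V_o$ with an exponential variable of mean two. For a
non-isolated center, $\Ex e^{X_o}\le2e^{1/4}\le e^2$. For an isolated
uncaptured center, $\Ex e^{X_o}\le1+2e^{1/4}e^{-g}\le\exp(3e^{-g})$.
For the remaining centers, $X_o=0$. By \eqref{eq:tail} and
Lemma~\ref{lem:isolated}, except with probability $e^{-L}$,
\begin{equation}\label{eq:unsettled}
 \sum_{o\text{ unsettled}}(1+V_o)\le4(471B+L).
\end{equation}

\emph{Capture.} Take $L=gB$, and note that $\Phi(O)/\eta=O(gB)$.
Lemma~\ref{lem:count} gives $|R|=D_\eta\le|O|+O(gB)$. Call a draw $u$
located in $C_o$ \emph{early} if $\eta t_u<d(x_u,o)+\rho_o$. By
\eqref{eq:intensity}, the expected number of early draws is at most
\[
 \frac2\eta\sum_{o\in O}\sum_{x\in C_o}w(x)\bigl(d(x,o)+\rho_o\bigr)
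 =\frac{6\Phi(O)}\eta.
\]
By \eqref{eq:tail}, there are $O(gB)$ early draws. These two estimates
and \eqref{eq:unsettled} fail with total probability at most
$4e^{-gB}$.

Call $o$ \emph{good} if it is settled and $u_o$ is not early. All but
$O(gB)$ centers are good. For a good center, the ball of radius
$\eta t_{u_o}$ around $x_{u_o}$ contains the core and lies within
distance $\varphi_o$ of $o$. Also $u_o\in E_\eta\subseteq R$. By
\eqref{eq:settled}, $o$ is $(\beta+2\eta)$-captured unless $u_o$ is
matched.

For distinct good centers $o,o'$, isolation gives
$d(o,o')>\varphi_o+\varphi_{o'}$. By the triangle inequality, $u_o$
and $u_{o'}$ do not conflict. A matched $u_o$ therefore has its
partner among the draws of $R$ that do not come from good centers.
There are only $O(gB)$ of those. This proves (i).

\emph{Cost.} Take $L=B$. We have
$\Phi(Z)\le\Phi(O)+\sum_oW_od(o,Z)$, and $d(o,Z)\le\gamma\varphi_o$ by
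\eqref{eq:cover}. By \eqref{eq:first} and \eqref{eq:unsettled}, the
unsettled centers contribute $O(\gamma\lambda B)$. The settled centers
with $u_o\notin Z$ contribute at most $\gamma\theta|E_\eta\setminus Z|$.
It remains to prove
\begin{equation}\label{eq:accuracy}
 \sum_{o\text{ settled}}W_o\,d(o,x_{u_o})=O(\lambda B).
\end{equation}

A term with $x_{u_o}$ in the core is at most $2\Phi_o$. For any other
term, $d(o,x_{u_o})>\rho_o$, so $\varphi_o\le\eta T_o+\rho_o$ forces
$t_{u_o}<T_o$. Condition on the singleton draws in all cores. For
every other draw $u$, put $\Xi_u=W_od(x_u,o)/\theta$ if $x_u\in C_o$
for an isolated $o$, this ratio is at most one, and $t_u<T_o$.
Otherwise put $\Xi_u=0$. The sum in \eqref{eq:accuracy} is at most
$2\Phi(O)+\theta\sum_u\Xi_u$.

The variables $\Xi_u\in[0,1]$ are conditionally independent. By
\eqref{eq:intensity}, their conditional means sum to at most
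$\sum_{o\text{ isolated}}\sigma_oV_o$, where
$\sigma_o=2\Phi_o/\theta\le1/4$. Moreover,
$\Ex e^{\sigma_oV_o}\le(1-2\sigma_o)^{-1}\le e^{4\sigma_o}$. Two
applications of \eqref{eq:tail} show that, except with probability
$2e^{-B}$,
\[
 \sum_{o\text{ isolated}}\sigma_oV_o\le8\Phi(O)/\theta+B\le193B
 \qquad\text{and}\qquad\sum_u\Xi_u\le387B.
\]
This proves \eqref{eq:accuracy} and (ii).
\end{proof}

\subsection{All Rounds}

The constant $C_1$ does not depend on $\Gamma$. Fix an integer
$\Gamma\ge10$ such that $C_1g^2\le e^g$ for all $g\ge\Gamma$.

\begin{proposition}[Good guides]\label{prop:guides}
With probability $1-O(e^{-s/200})$, every active level has
$\Phi(S_j)=O(\lambda B)$, and $\Phi(\Top_m(Y_0))=O(\lambda B)$ for
every $m\ge K+10^5Gb$.
\end{proposition}
\begin{proof}
\emph{Induction over rounds.} Fix an active level $j$. By
Lemma~\ref{lem:window}(i), the pair $(g_i,\eta_{j,i})$ satisfies the
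price condition of Lemma~\ref{lem:round}. Put $\beta_0=\theta/2$ and
$\beta_{i+1}=\beta_i+2\eta_{j,i}$. Since $\sum_i1/g_i\le1$, we have
$\beta_{r+1}\le\theta$.

The capture hypothesis holds in round zero, because
$|O|\le k+2B\le(3k/s)B\le e^GB$. If conclusion (i) holds in round
$i<r$, the next stratification misses at most
\[
 C_1g_iB\le C_1g_{i+1}^2B\le e^{g_{i+1}}B
\]
isolated centers. Round $i+1$ uses fresh random numbers, so the lemma
applies again. The total failure probability, including conclusion
(ii) in round $r$, is $O(e^{-B})$.

\emph{The guide.} Consider $Y=Y_{j,r}$ and $Z=\Top_K(Y)$. The price
$\eta=\eta_{j,r}$ is $\Theta(\lambda)$, since $g_r=\Gamma$. Apply
Lemma~\ref{lem:count} to $O'$, at price $600\lambda$ and with
$L=s/200$. It gives
\[
 D_{600\lambda}(Y)\le(\kappa-b'+1)+b'+s\le K.
\]
Thus $E_{600\lambda}\subseteq Z$ by Lemma~\ref{lem:roots}(ii). That
lemma and $D_\eta\le|O|+C_1\Gamma B\le K+O(B)$ also give
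$|E_\eta\setminus Z|=O(B)$. Conclusion (ii) with
$\gamma=600\lambda/\eta=O(1)$ bounds $\Phi(S_j)$. Take a union bound
over the at most three active levels.

\emph{The initial sample.} Put $\eta=\theta/(16G)$.
Lemma~\ref{lem:count}, applied to $O$ with $L=s/200$, gives
\[
 D_\eta(Y_0)\le\kappa+b+1+76800\,Gb+s\le K+10^5Gb.
\]
Hence $\Top_m(Y_0)\supseteq E_\eta(Y_0)$. Apply
Lemma~\ref{lem:round}(ii) with $\mathcal B=\varnothing$, $g=G$,
$\beta=\theta/2$, and $\gamma=1$.
\end{proof}

\section{Step 5: Trimming and Composition}

Each guide is stable, but the set of active levels changes. We need an
operation through which a guide gains influence gradually as its
activity grows from zero.

For finite sets $Z,S\subseteq X$ and an integer $m\ge|S|$, the
operation $\Trim(Z,S,m)$ makes $m$ picks from $Z$ without replacement
and returns the picked points. First, each point of $S$ in order picks
its nearest remaining point. Each of the other $m-|S|$ picks takes the
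first remaining point. A pick does nothing if no point remains. In
particular, $\Trim(Z,S,m)=Z$ whenever $|Z|\le m$.

\begin{lemma}[Trimming]\label{lem:trim}
For nonempty $Z$ and $S$, we have
$\Phi(\Trim(Z,S,m))\le\Phi(Z)+2\Phi(S)$. For all valid arguments,
\[
 |\Trim(Z,S,m)\sym\Trim(Z',S',m')|
 \le2|Z\sym Z'|+2|S\sym S'|+|m-m'|.
\]
\end{lemma}
\begin{proof}
For each $y\in S$, the result contains a point of $Z$ nearest to $y$,
picked either by $y$ or earlier. If $y$ is nearest to a client $x$ in
$S$, this point is within
$d(x,y)+d(y,Z)\le2d(x,S)+d(x,Z)$ of $x$.

Every pick removes the best remaining point under some fixed total
order of $X$. If two remaining sets differ in at most one point, the
same is true after a common pick. So adding one point to $Z$, or one
pick to the sequence, changes the final remaining set by at most one
point. The two sequences differ by at most $2|S\sym S'|+|m-m'|$
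insertions and deletions of picks. Taking complements in $Z$ and $Z'$
adds at most $|Z\sym Z'|$ changes.
\end{proof}

\paragraph{The rule with extra centers.}
On input $P$, perform the following steps.
\begin{enumerate}
\item Compute the activities, and put
 $\tau_j=\lceil2\cdot10^5Ga_j\rceil$.
\item Let $Z$ be the set of locations of $\Top_m(Y_0)$, where
 $m=K+\sum_j\tau_j$.
\item For each active level $j$ in increasing order, replace $Z$ by
 $\Trim(Z,S_j,m_j)$, where $m_j=K+\sum_{j'>j}\tau_{j'}$.
\item Return $Z$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:slack}]
The output is a subset of $\supp(P)$ with at most $K=k+3s$ points.

\emph{Recourse.} Fix a seed and two neighboring instances. At most six
levels are active in either of them. Processing an inactive level $j$
has no effect, because $|Z|\le m_j+\tau_j=m_j$ at that moment. We may
therefore process the same levels, at most six, in both runs. Each
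$\tau_j$ differs by $O(G)$ between the runs, and so do $m$ and every
$m_j$. The initial sets $Z$ differ by $O(G)$ by Lemma~\ref{lem:roots},
as do the guides by Lemma~\ref{lem:guide-recourse}. At most six
applications of Lemma~\ref{lem:trim} give recourse
$O(G)=O(\log(2k/s))$.

\emph{Approximation.} If $n\le\kappa$, the output is $\supp(P)$ and
has cost zero. Otherwise Lemma~\ref{lem:window}(i) gives
$m\ge K+10^5Gb$. On the event of Proposition~\ref{prop:guides}, the
output costs at most
\[
 \Phi(\Top_m(Y_0))+2\sum_{j\text{ active}}\Phi(S_j)
 =O(\lambda B)=O(F_k(P)).
\]

\emph{Work.} Suppose $n>\kappa$, and let $W$ and $d_{\max}$ be the
total weight and diameter of $P$. Lemma~\ref{lem:lp} places $\lambda$
between $w_{\min}d_{\min}$ and $2Wd_{\max}$. The activities are thus
found by solving a number of linear programs polynomial in the input
length. Every sample has at most $2n$ draws. Each $D_\eta$ is a
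maximum-flow computation, and each root set is a minimum-cost flow
computation with weights of $O(n^2)$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A(P)\subseteq\supp(P)$ be the set of at most $k$ centers returned
by a deterministic polynomial-time constant approximation for weighted
$k$-median, such as~\cite{MP03}. Restricting centers to the support
loses at most a factor two, so $\Phi(A(P))=O(F_k(P))$. We assume
nothing about the recourse of $A$.

Put $s=\lceil C\ln(C/\delta)\rceil$, with $C\ge1$ from
Theorem~\ref{thm:slack}. If $s>k$, return $A(P)$; the recourse is at
most $2k=O(\log(1/\delta))$. Otherwise let $Z$ be the output of
Theorem~\ref{thm:slack} and return $\Trim(Z,A(P),k)$. By
Lemma~\ref{lem:trim}, its cost is $O(F_k(P))$ with probability at
least $1-\delta$. For every instance and seed, this last operation
discards at most $3s$ points. It therefore adds at most $6s$ to the
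recourse, for a total of $O(\log(k/\delta))$.
\end{proof}

\part{Limits of History Independence}

\section{A Lower Bound for Error-Free Rules}

Following~\cite{YZ21}, we use Ramsey's theorem to find two shifted
instances on which a rule makes the same positional choices.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X$ consist of the $q$-element sets of positive integers, with
$d(x,y)=|x\sym y|/2$. Put $n=3k$. A set $I$ of $n+q-1$ integers
defines $n$ unit-weight clients $x_1,\ldots,x_n$, where $x_i$ consists
of the $i$th through $(i+q-1)$th smallest elements of $I$. Then
$d(x_i,x_j)=\min\{|i-j|,q\}$. Opening $x_2,x_5,\ldots,x_{n-1}$ costs
$2k$.

Fix a deterministic rule with recourse $R\le k/(2q)$. Color $I$ by the
set of positions in $\{1,\ldots,n\}$ that the rule opens. There are at
most $2^n$ colors. By the hypergraph Ramsey theorem, there is an
integer $M=M(k,q)$ such that $\{1,\ldots,M\}$ contains $n+q$ integers
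whose $(n+q-1)$-subsets all have the same color $J$. Our family
consists of the instances with $I\subseteq\{1,\ldots,M\}$.

These $n+q$ integers define points $x_1,\ldots,x_{n+1}$. The instances
$\{x_1,\ldots,x_n\}$ and $\{x_2,\ldots,x_{n+1}\}$ are two edits apart.
The rule opens the index sets $J$ and $J+1$ on them, so
$|J\sym(J+1)|\le2R$. Each maximal run of consecutive integers in $J$
contributes two elements to this difference. Hence $J$ has at most $R$
runs, and at most $k+2(q-1)R\le2k$ clients are at distance less than
$q$ from a center. At least $k$ clients pay $q$ each, which gives
ratio at least $q/2$.
\end{proof}

\section*{Concluding Remarks}

In our construction, stability is combinatorial: flows, greedy
matchings, and sequences of picks respond to one change with a bounded
number of changes. Randomness is needed only to show that the stable
output is also cheap. The approximation constant is large, and we have
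made no effort to reduce it.

Theorem~\ref{thm:lower} shows that the recourse must depend on
$\delta$, but only for extremely small $\delta$. We do not know the
true dependence, or whether the term $\log k$ is needed for the exact
budget. It is also open whether a history-independent rule with
polylogarithmic recourse can withstand polynomially many adaptive
updates, or be maintained in $\widetilde O(k)$ time. Finally,
Lemma~\ref{lem:count} bounds the additional roots by a sum of
distances, so the proof does not directly extend to $k$-means.

\end{document}
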